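# Best possible infill rates for adaptive kernel intensity estimators without edge correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superpose $n$ independent copies of a point process in a bounded window in $\mathbb R^d$, $d\ge2$, and estimate the intensity by Beta kernels with one scalar bandwidth per point and no edge correction. Assume that the window and the kernel are of class $C^2$, that the intensity is $C^2$ and positive on the closed window, and that the pair correlation function is bounded. We show that the best attainable order of the maximal mean squared error is $n^{-2/(2d+1)}$ and that, for $d\ge3$, the best mean integrated squared error has order $n^{-6/(4d+1)}$. The lower bounds hold at each fixed intensity, even if the bandwidths are chosen with knowledge of both the data and the intensity. In the plane, the best integrated error for non-random bandwidth functions has order $(\log n/n)^{2/3}$, and data-dependent bandwidths can at most remove the logarithm. The rates are attained by bandwidths that behave like the square root of the distance to the boundary.

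*Keywords & Phrases:* Adaptive kernel estimator; Bandwidth; Edge effect; Infill asymptotics; Intensity function; Lower bound; Point process.

## 1 Introduction

An intensity estimate is usually displayed, and judged, as a map of the whole observation window. Let $W\subset\mathbb R^d$, $d\ge 2$, be non-empty, bounded and open, and let $Y_n$ be the union of $n$ independent copies of a point process on $W$ with intensity function $\lambda$. An adaptive kernel estimator gives each point $y$ a bandwidth $h(y)>0$ and sets
$$
\tilde\lambda(x)=\frac1n\sum_{y\in Y_n}k_y(x),\qquad k_y(x)=\frac1{h(y)^d}\,\kappa\Big(\frac{x-y}{h(y)}\Big).\tag{1}
$$
Throughout, $\kappa$ is a Beta kernel, that is, the probability density proportional to $(1-|x|^2)_+^\gamma$. For $\gamma=0$ it is uniform on the unit ball.

Van Lieshout [14, 15] studied (1) under Abramson's law [1], in which $h(y)$ is proportional to $\lambda(y)^{-1/2}$. For sufficiently smooth $\lambda$ and $\gamma>5$, the mean squared error at a fixed point of $W$ is then $O(n^{-8/(d+8)})$, against $O(n^{-4/(d+4)})$ for a constant bandwidth. Edge correction is omitted in [14], which is harmless at a fixed point. We ask how much of this accuracy can be had over all of $W$ when the bandwidths are completely free.

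For density estimators it is known that tails can spoil Abramson's rate [11, 13]. Giné and Sang [10] obtain fast uniform rates on sets where a density that is smooth on all of $\mathbb R^d$ stays away from zero. Sain and Scott [12] study the optimal bandwidth function after binning the data. As for boundaries, the closest lower bound that we know is due to Bertin, El Kolei and Klutchnikoff [3, Proposition 2] and concerns a single non-random bandwidth on an interval.

Several remedies for edge effects leave the class (1). Diggle [9] renormalises the estimate, and Dai and Sperlich [8] adjust the bandwidth to the evaluation point. Chen [7] uses asymmetric kernels whose spread grows like the square root of the distance to the boundary. Estimators of that type can fail to be minimax under higher-power losses [4]. Local polynomial methods retain the interior rates on regular domains [5, 6]. Our lower bounds therefore describe the estimators (1), not the estimation problem itself.

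We find that a second square root law, in the distance to the boundary, removes the edge bias of (1) without any change to the kernel. We also show that no choice of bandwidths has a better rate than a truncated version of this law, except possibly for a logarithm in the planar integrated error. In particular, under the assumptions in the abstract, the mean integrated squared error is never $O(n^{-8/(d+8)})$. For $d\ge3$ it is not even $O(n^{-4/(d+4)})$.

The paper is organised as follows. Section 2 presents the bandwidth function and its error. Section 3 gives the lower bounds. The proofs are collected in Section 4.

## 2 Infill asymptotics up to the boundary

The following assumption is in force throughout.

**(A)** The processes $\Phi_1,\Phi_2,\dots$ on $W$ are i.i.d., and their first two factorial moment measures are absolutely continuous. The intensity $\lambda$ is Lipschitz with $0<\underline\lambda\le\lambda\le\bar\lambda$, and the pair correlation function $g$ is bounded.

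Almost surely, $Y_n=\bigcup_{i\le n}\Phi_i$ then consists of finitely many distinct points. For non-random integrable $F\ge0$, the average $n^{-1}\sum_{y\in Y_n}F(y)$ has mean $\int_WF\lambda$ and variance
$$
\frac1n\int_WF^2\lambda+\frac1n\int_W\int_WF(y)F(y')\,(g(y,y')-1)\,\lambda(y)\lambda(y')\,dy\,dy'.\tag{2}
$$

Write $b(x,r)$ for a closed ball, $\delta(x)$ for the distance from $x$ to $\partial W$, and $\|\cdot\|_p$ for the norm of $L^p(W)$. For $2\le p\le\infty$ put
$$
\operatorname{risk}_p(\tilde\lambda)=\big\|(\operatorname{mse}\tilde\lambda)^{1/2}\big\|_p^2,\qquad a_p=\frac{p+1}{(2d+1)p-1},\qquad a_\infty=\frac1{2d+1}.
$$
Thus $\operatorname{risk}_2$ is the mean integrated squared error and $\operatorname{risk}_\infty$ is the maximal mean squared error. Positive constants $c,C$ may change from line to line. They never depend on $n$ or on the bandwidths.

Call $W$ a *$C^2$ window* if $W=\{u>0\}$ for some $u\in C^2(\mathbb R^d)$ that equals a negative constant outside a compact set and has non-zero gradient on $\{u=0\}$. Every bounded open set with $C^2$ boundary has this form, and $u$ is comparable to $\delta$ on $W$. Consider
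$$
h(y)=\sqrt{\epsilon\,u(y)+\ell^2},\qquad 0<\ell\le\epsilon.\tag{3}
$$
Interior bandwidths are of order $\sqrt\epsilon$, and $\ell$ is a floor that matters only very near the boundary.

**Proposition 1.** *Assume (A). Let $W$ be a $C^2$ window, let $\lambda$ have a $C^2$ extension to a neighbourhood of $\overline W$, and let $\gamma\ge0$. For the bandwidths (3) with $\epsilon$ small enough, uniformly in $x\in W$,*

1. $|\operatorname{bias}\tilde\lambda(x)|\le C\epsilon+C(\ell/\epsilon)\,1\{\delta(x)\le\ell\}$;
2. $\operatorname{Var}\tilde\lambda(x)\le Cn^{-1}v(\delta(x)+\ell)$, *where $v(t)=\epsilon^{-1}t^{1-d}$ for $t\le\epsilon$ and $v(t)=(\epsilon t)^{-d/2}$ for $t>\epsilon$.*

If $\ell\le\epsilon^2$, the bias is therefore bounded on all of $W$ by a multiple of the squared interior bandwidth. The price is a large variance near the edge. Balancing the two gives the main result of this section.

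**Theorem 1.** *Assume (A). Let $\lambda$ have a $C^2$ extension to a neighbourhood of $\overline W$, and let $\gamma\ge0$.*

1. *Let $W$ be a $C^2$ window, $2\le p\le\infty$ and $(d,p)\ne(2,2)$. Then (3) with $\epsilon=n^{-a_p}$ and $\ell=(\epsilon/n)^{1/(d+1)}$ gives $\operatorname{risk}_p(\tilde\lambda)=O(n^{-2a_p})$.*
2. *Let $d=2$ and let $W$ be a $C^2$ window or the interior of a simple polygon. There are bandwidth functions, depending only on $W$ and $n$, for which $\operatorname{risk}_2(\tilde\lambda)=O((\log n/n)^{2/3})$.*

No pilot estimate is needed. Both results are proved in Section 4.2.

## 3 Lower bounds for arbitrary bandwidths

Say that $W$ *has a $C^2$ boundary piece* if, near some boundary point and in suitable orthonormal coordinates, $W$ is the region above the graph of a $C^2$ function. This covers $C^2$ windows, polygons and boxes. Fix a part $\Gamma$ of this graph that lies over a small closed ball.

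The first result says that a small error in the window as a whole forces a large error near $\Gamma$.

**Proposition 2.** *Assume (A), let $W$ have a $C^2$ boundary piece, and let $\gamma>2$. Fix $0<a<1/d$ and put $s=n^{-a}$ and $r=(s/n)^{1/(d+1)}$. There are constants $c,L>0$ and events $E_n$ with $\mathbb P(E_n)\to1$ on which, simultaneously for all $h:Y_n\to(0,\infty)$,*
$$
\frac1s\int_W|\tilde\lambda-\lambda|+\frac s{r^2}\int_{W_r}|\tilde\lambda-\lambda|\ge c.\tag{4}
$$
*Here $W_r=\{x\in W:\operatorname{dist}(x,\Gamma)\le2Lr\}$.*

Informally, if the $L^1$ error is below $s$, then little mass has left the window, and the estimate must fall off within distance $s$ outside it. Since all kernels are centred inside, a slope of order $1/s$ persists into $W$ unless very narrow kernels intervene. A narrow kernel, however, leaves a local error of mass about $1/n$ that the other kernels cannot cancel. The scale $r$ balances these two errors.

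A *bandwidth rule* is any measurable choice of the numbers $h(y)$, $y\in Y_n$. It may use the data, additional randomness and the true distribution of $\Phi_1$. Pilot-based, nearest neighbour and cross-validated choices are all included.

**Theorem 2.** *Assume (A), let $W$ have a $C^2$ boundary piece, and let $\gamma>2$ and $2\le p\le\infty$. There is a $c>0$ such that*

1. *with probability tending to one, $\|\tilde\lambda-\lambda\|_p\ge cn^{-a_p}$ for all $h:Y_n\to(0,\infty)$;*
2. *for large $n$, every bandwidth rule has $\operatorname{risk}_p(\tilde\lambda)\ge cn^{-2a_p}$.*

For non-random bandwidth functions, the type considered in [14], the logarithm in Theorem 1 is needed as well.

**Theorem 3.** *Assume (A), let $d=2$, let $W$ have a $C^2$ boundary piece, and let $\gamma>2$. There is a $c>0$ such that, for large $n$, every non-random measurable $h:W\to(0,\infty)$ has $\operatorname{risk}_2(\tilde\lambda)\ge c(\log n/n)^{2/3}$.*

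By conditioning, the same bound holds if $h$ is computed from an independent pilot sample. These three results are proved in Section 4.3. Together with Theorem 1 they give the following summary.

**Corollary 1.** *Assume (A). Let $W$ be a $C^2$ window, let $\lambda$ have a $C^2$ extension to a neighbourhood of $\overline W$, and let $\gamma>2$. The best attainable errors of (1) have these exact orders.*

| Criterion | Dimension | Infimum over | Order |
|---|---|---|---|
| maximal mse | $d\ge2$ | all bandwidth rules | $n^{-2/(2d+1)}$ |
| integrated mse | $d\ge3$ | all bandwidth rules | $n^{-6/(4d+1)}$ |
| integrated mse | $d=2$ | non-random bandwidth functions | $(\log n/n)^{2/3}$ |

*The last line also holds for simple polygons.*

The lower bounds apply to each individual $\lambda$, including a constant one, so further smoothness does not help. We do not decide whether data-dependent bandwidths can remove the logarithm in the last line; Theorem 2 shows that they can gain no more. Our lower bounds do not cover kernels with $\gamma\le2$, bandwidth matrices, or bandwidths that vary with the evaluation point $x$.

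## 4 Proofs and technicalities

### 4.1 Auxiliary lemmas for the Beta kernel

The first lemma inverts the map $r\mapsto r/h(x+r\theta)$, as is customary for bandwidths bounded away from zero (see [10, Proposition 1]). To let the bandwidth vanish, we pair the two branches of the inverse, as in the classical Cauchy–Schlömilch substitution [2].

**Lemma 1.** *Let $\gamma\ge0$ and let $\lambda\in C^2(\mathbb R^d)$ be non-negative with compact support. Let $U\in C^1(\mathbb R^d)$ satisfy $|U|,|\nabla U|\le\eta\le1$, and let $\nabla U$ have Lipschitz constant at most $1$. Write $\omega(x)$ for the Lipschitz constant of $\nabla U$ on $b(x,\sqrt\eta)$. If $U(x)>0$, then*
$$
m(x):=\int_{\{U>0\}}U(y)^{-d/2}\,\kappa\Big(\frac{x-y}{\sqrt{U(y)}}\Big)\lambda(y)\,dy=\lambda(x)+O(\eta+\omega(x)),
$$
*with a constant that depends only on $\lambda$.*

**Proof of Lemma 1.** Fix a unit vector $\theta$ and put $\varphi(r)=U(x+r\theta)$ and $F(r)=\lambda(x+r\theta)$ for $r\in\mathbb R$. For $0<t\le1$, the function $\psi_t(r)=r^2-t^2\varphi(r)$ satisfies $\psi_t''\ge1$ almost everywhere and $\psi_t(0)<0$. It therefore has exactly two zeros $r_-<0<r_+$. They are simple, and $|r_\pm|\le t\sqrt\eta$. Implicit differentiation gives
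$$
\frac1{r_\pm}\frac{dr_\pm}{dt}=\frac{2w_\pm}t,\qquad w_\pm=\frac{r_\pm}{\psi_t'(r_\pm)}>0.
$$
The maps $t\mapsto r_\pm$ parametrise the positive and negative parts of $\{r:r^2\le\varphi(r)\}$, with inverse $t=|r|/\sqrt{\varphi(r)}$. Use polar coordinates with a signed radius, so that $dy=\frac12|r|^{d-1}dr\,d\theta$. Then
$$
m(x)=\int_{S^{d-1}}\int_0^1\kappa(t\theta)\,t^{d-1}\,\{w_+F(r_+)+w_-F(r_-)\}\,dt\,d\theta.\tag{5}
$$

On $[r_-,r_+]$ the function $\psi_t'$ has mean zero, and $|\psi_t''-2|\le\omega(x)\le1$ almost everywhere. Hence $|\psi_t'(r_\pm)|/(r_+-r_-)$ differs from $1$ by at most $\omega(x)/2$, and
$$
w_\pm=(1+O(\omega(x)))\,\frac{|r_\pm|}{r_+-r_-}.
$$
By Taylor's theorem,
$$
\frac{|r_+|F(r_+)+|r_-|F(r_-)}{r_+-r_-}=F(0)+F'(0)\,\frac{r_+^2-r_-^2}{r_+-r_-}+O(\eta).
$$
Since $r_+^2-r_-^2=t^2(\varphi(r_+)-\varphi(r_-))$, the middle term is $O(\eta)$ too. The expression in braces in (5) is thus $\lambda(x)+O(\eta+\omega(x))$, and $\kappa$ integrates to one. $\square$

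For the next two lemmas let $\gamma>2$, so that $\kappa\in C^2(\mathbb R^d)$. Put $\beta=d+8$ and $M=4(\gamma-1)\beta$. Choose $L\ge5$ with $L^{\gamma-2}\ge\gamma M^{\gamma-1}$, and put $K=(2LM+4\beta L^2)^{1/2}$.

Fix a unit vector $\nu$ and $0<r\le1$. Let $A_rf(x)$ be the mean of $f$ over $b(x+Lr\nu,Lr/2)$, and define
$$
P_rf=r\,\partial_\nu f+r^2(\Delta f-\beta\,\partial_\nu^2f)+L^{-2}(A_rf-f).
$$
This operator annihilates constants. We show that it is nevertheless non-negative on wide kernels centred in a half-space. For a kernel $k_y$ with bandwidth $h$, write
$$
z=y-x,\qquad\tau=z\cdot\nu,\qquad S_y(x)=\frac{|\tau|+r}{h^{d+2}}\Big(1-\frac{|z|^2}{h^2}\Big)_+^{\gamma-1}.
$$

**Lemma 2.** *Let $\gamma>2$ and $c_1,C_1>0$. There are $c,C>0$, depending only on $d,\gamma,c_1,C_1$, such that the following hold.*

1. *If $|z|\ge h$, then $P_rk_y(x)=L^{-2}A_rk_y(x)\ge0$ and $S_y(x)=0$.*
2. *If $h\ge Kr$ and $\tau\ge-2r$, then $P_rk_y(x)\ge crS_y(x)$.*
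3. *If $2r<|\tau|\le C_1|z|^2$, then $P_rk_y(x)\ge crS_y(x)-Cr|z|^{-d}$.*
4. *If $Kr\le h\le KLr$, $\tau\ge-2r$ and $A_rk_y(x)\ge c_1r^{-d}$, then $P_rk_y(x)\ge cr^{-d}$.*

**Proof of Lemma 2.** Claim 1 holds because $k_y$ and its first two derivatives vanish at $x$. In view of it we may assume $Q:=h^2-|z|^2>0$. Up to a constant factor, $k_y=h^{-d-2\gamma}Q_+^\gamma$.

Rescale so that $r=1$. The mean of $Q$ over $b(x+L\nu,L/2)$ is at least $Q+D$, where $D=2L\tau-2L^2$. By Jensen's inequality,
$$
A_1(Q_+^\gamma)\ge(Q+D)_+^\gamma\ge Q^\gamma+\gamma Q^{\gamma-1}D+D_+^\gamma.
$$
The second inequality is convexity if $D\le0$. If $D>0$, it follows by integrating $(Q+t)^{\gamma-1}\ge Q^{\gamma-1}+t^{\gamma-1}$ over $[0,D]$. Moreover,
$$
\partial_\nu Q^\gamma=2\gamma\tau Q^{\gamma-1},\qquad
(\Delta-\beta\partial_\nu^2)Q^\gamma=4\gamma(\gamma-1)(|z|^2-\beta\tau^2)Q^{\gamma-2}+16\gamma Q^{\gamma-1}.
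$$
Adding up,
$$
P_1(Q_+^\gamma)\ge2\gamma\{(1+L^{-1})\tau+7\}Q^{\gamma-1}+4\gamma(\gamma-1)(|z|^2-\beta\tau^2)Q^{\gamma-2}+L^{-2}D_+^\gamma.\tag{6}
$$

To prove 2, note that for $\tau\ge-2$ the first term in (6) is at least $2\gamma(|\tau|+1)Q^{\gamma-1}$. Suppose the second term is negative. Then $|z|^2<\beta\tau^2$, and the absolute value of that term is at most $\gamma M\tau^2Q^{\gamma-2}$.

- If $Q\ge M|\tau|$, this is at most $\gamma|\tau|Q^{\gamma-1}$.
- If $Q<M|\tau|$, then $K^2\le h^2<M|\tau|+\beta\tau^2$. Hence $\tau>2L$ and $D\ge L\tau$, so that $\gamma M\tau^2Q^{\gamma-2}\le\gamma M^{\gamma-1}\tau^\gamma\le L^{-2}D^\gamma$.

In every case $P_1(Q_+^\gamma)\ge\gamma(|\tau|+1)Q^{\gamma-1}$, which is claim 2.

To prove 3, restore the scale $r$ in (6). For $|\tau|>2r$ we obtain
$$
P_rk_y(x)-crS_y(x)\ge-Ch^{-d}\{r|\tau|h^{-2}+(r|\tau|h^{-2})^2\}.
$$
Now use $|\tau|\le C_1h^2$, $r\le1$ and $h>|z|$.

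To prove 4, take $r=1$ again. Since $K\le h\le KL$, the definition of $P_1$ gives $P_1k_y(x)\ge c_1L^{-2}-CQ^{\gamma-2}$. Claim 2 gives $P_1k_y(x)\ge cQ^{\gamma-1}$. The larger of these two bounds is bounded away from zero, uniformly in $Q$. $\square$

**Lemma 3.** *Let $\gamma>2$, $s>0$, $R\ge1$ and*
$$
G(x,y)=1\{|\tau|<s\}\,\big(|z|^2+Rs(|\tau|+r)\big)^{-d/2}.
$$
*Then $\int G(x,y)\,dy\le CR^{-1/2}$ and, for $s\le t\le2s$ and every bandwidth,*
$$
k_y(x)\le k_y(x-t\nu)+CRs\,S_y(x)+C\,G(x,y).
$$
*The constant $C$ depends only on $d$ and $\gamma$.*

**Proof of Lemma 3.** Integrating first over the directions orthogonal to $\nu$ bounds the integral by $C\int_{-s}^s(Rs|\tau|)^{-1/2}d\tau\le CR^{-1/2}$.

For the inequality we may assume $|z|<h$. There are three cases.

- Suppose $|\tau|\ge s$. Replacing $x$ by $x-t\nu$ lowers $Q$ by $2t\tau+t^2\le8s|\tau|$. Convexity of $Q\mapsto Q_+^\gamma$ gives $k_y(x)-k_y(x-t\nu)\le CsS_y(x)$.
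- Suppose $h^2\le Rs(|\tau|+r)$. Then $k_y(x)\le CRsS_y(x)$.
- Otherwise $|\tau|<s$ and $2h^2>|z|^2+Rs(|\tau|+r)$. Then $k_y(x)\le Ch^{-d}\le CG(x,y)$. $\square$

### 4.2 Proofs of propositions and theorems: upper bounds

Using a cut-off, we extend $\lambda$ to a non-negative $C^2$ function with compact support.

**Proof of Proposition 1.** Put $U=\epsilon u+\ell^2$ and define $h=\sqrt U$ on all of $\{U>0\}$, a set that contains $W$. Lemma 1 gives $m(x)=\lambda(x)+O(\epsilon)$ on $W$, and
$$
\mathbb E\tilde\lambda(x)=m(x)-\int_{\{U>0\}\setminus W}k_y(x)\lambda(y)\,dy.\tag{7}
$$

For $H>0$, the set $\{y\in b(x,H):0<U(y)\le H^2\}$ has volume at most $CH^d\min(1,H/\epsilon)$. This is trivial for $H>\epsilon$. For $H\le\epsilon$, the values of $u$ on the set lie in a subinterval of $[-\epsilon,\epsilon]$ of length $H^2/\epsilon$. The bound then follows by using $u$ as a local coordinate near $\{u=0\}$. Consequently, for $j=1,2$,
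$$
\int_{\{H/2<h\le H\}}k_y(x)^j\,dy\le CH^{d-jd}\min(1,H/\epsilon).\tag{8}
$$

To prove 1, note that $h\le\ell$ outside $W$. The integral in (7) therefore vanishes when $\delta(x)>\ell$. Summing (8) with $j=1$ over $H=\ell,\ell/2,\dots$ shows that it is always at most $C\ell/\epsilon$.

To prove 2, let $t=\delta(x)+\ell$. If $y\in W$ and $k_y(x)>0$, then
$$
t\le\delta(y)+2h(y)\le Ch(y)^2/\epsilon+2h(y),
$$
so $h(y)\ge c\min(t,\sqrt{\epsilon t})$. Sum (8) with $j=2$ over the dyadic $H$ above this value. As $d\ge2$, we get $\int_Wk_y(x)^2dy\le Cv(t)$. The second term in (2) is at most $Cm(x)^2/n\le C/n$, which is absorbed because $v(t)\ge c$. $\square$

**Proof of Theorem 1.** The exponent $a_p$ satisfies $a_p<1/d$ and
$$
\big(n^{-a_p}/n\big)^{(1+1/p)/(d+1)}=n^{-2a_p}.\tag{9}
$$
So in part 1 we have $\ell\le\epsilon$ and $\ell^{1+1/p}=\epsilon^2$. Also $v(\ell)/n=(\ell/\epsilon)^2$, and $v(t)\le v(\ell)(\ell/t)^{d/2}$ for $t\ge\ell$. Proposition 1 therefore gives
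$$
(\operatorname{mse}\tilde\lambda(x))^{1/2}\le C\epsilon+C\,\frac\ell\epsilon\Big(\frac\ell{\delta(x)+\ell}\Big)^{d/4}.
$$
The set $\{\delta\le t\}$ has volume at most $Ct$ in $W$, and $dp/4>1$. The $L^p$ norm of the right-hand side is thus at most $C(\epsilon+\ell^{1+1/p}/\epsilon)=2C\epsilon$.

For part 2 take $\epsilon=(\log n/n)^{1/3}$ and $\ell=\epsilon^2$. It suffices to show that
$$
\operatorname{risk}_2(\tilde\lambda)\le C\epsilon^2+C\,\frac{\log(1/\epsilon)}{n\epsilon}.\tag{10}
$$
For a $C^2$ window this follows from Proposition 1, since now $v(t)=1/(\epsilon t)$.

Let $W$ be a polygon and let $\varrho$ be the distance to the nearest vertex. Near a vertex, $W$ is a sector $\{0<\theta<\alpha\}$ in polar coordinates. There take the function $\varrho^2\Psi(\theta)$, where $\Psi$ is smooth, $2\pi$-periodic, positive exactly on the arc $(0,\alpha)$, and has simple zeros at its ends. Near any other boundary point take the signed distance to the edge, and in the interior take $1$.

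A partition of unity glues these functions into a compactly supported $u_0$ with Lipschitz gradient. It satisfies $W=\{u_0>0\}$ and $u_0\ge c\varrho\delta$ on $W$. Off the vertices, $|D^ju_0|\le C\varrho^{2-j}$ for $j\le2$. Use (3) with
$$
u(y)=u_0(y)\sum_{q\text{ a vertex}}(|y-q|^2+\epsilon)^{-1/4}.
$$
Then $u$ and $\nabla u$ are bounded uniformly in $\epsilon$, and $|D^2u|\le C(\varrho+\sqrt\epsilon)^{-1/2}$. For small $\epsilon$, Lemma 1 applies with $\eta=C\epsilon$ and $\omega\le C\epsilon(\varrho+\sqrt\epsilon)^{-1/2}$. The integral in (7) is at most $m(x)\le C$ and vanishes if $\delta(x)>\epsilon^2$. Hence
$$
|\operatorname{bias}\tilde\lambda|\le C\epsilon\varrho^{-1/2}+C\,1\{\delta\le\epsilon^2\},
$$
and the integrated squared bias is $O(\epsilon^2)$.

By (2), the integrated variance is at most $C/n+C(n\epsilon)^{-1}\int_W(u+\epsilon^3)^{-1}$. On the part of $W$ where $\rho/2<\varrho\le\rho$, we have $u\ge c\delta\rho(\rho+\sqrt\epsilon)^{-1/2}$, and $\{\delta\le t\}$ has area at most $C\rho t$. This part contributes at most $C(\rho+\sqrt\epsilon)^{1/2}\log(1/\epsilon)$ to the last integral. The sum over dyadic $\rho$ between $\epsilon^2$ and $2\operatorname{diam}W$ is $O(\log(1/\epsilon))$, and the set $\{\varrho\le\epsilon^2\}$ contributes $O(\epsilon)$. This proves (10). $\square$

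### 4.3 Proofs of propositions and theorems: lower bounds

Let $\sigma$ be surface measure on $\Gamma$, normalised to have mass one, and let $\nu=\nu(\xi)$ be the inward unit normal at $\xi\in\Gamma$. Since the boundary piece is $C^2$, there is a $t_0>0$ with the following properties.

- For $\xi\in\Gamma$, the open balls of radius $t_0$ centred at $\xi+t_0\nu$ and $\xi-t_0\nu$ lie in $W$ and in $W^c$, respectively.
- The map $(\xi,t)\mapsto\xi+t\nu(\xi)$ is bi-Lipschitz on $\Gamma\times[-t_0,t_0]$.

Also $\sigma(b(x,\rho))\le C\rho^{d-1}$ for all $x$ and $\rho$.

We treat the estimator and its mean together. Let $\mu$ be a finite measure on $W$, let $h>0$ be measurable, and put $f=\int k_y\,\mu(dy)$, a function on all of $\mathbb R^d$. Let $0<2r\le s\le s_0$, where $s_0$ is a small constant, and let $R\ge1$.

For $\xi\in\Gamma$ let $B_r=b(\xi+r\nu,r/8)$. Fix a smooth probability density $\chi$ supported in $b(0,1/8)$ and put $\chi_r(x)=r^{-d}\chi((x-\xi)/r-\nu)$, a density on $B_r$. Define the following functions of $\xi$:
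$$
\begin{aligned}
N_r&=\{y\in W:h(y)<Kr,\ b(y,h(y))\cap B_r\ne\emptyset\},\\
e_r&=r^{-d}\int_{W\cap b(\xi,2Lr)}|f-\lambda|,\\
X&=\frac1s\int_s^{2s}\int\chi_r(x)f(x-t\nu)\,dx\,dt,\\
Z_1&=\int(|y-\xi|+r)^{-d}\mu(dy),\qquad Z_2=\iint\chi_r(x)G(x,y)\,dx\,\mu(dy).
\end{aligned}
$$
Thus $N_r$ indexes the narrow kernels near $\xi$, $e_r$ is the local error, and $X$ is an average of $f$ just outside the window. The quantities $Z_1$ and $Z_2$ do not involve $h$.

We shall use that
$$
y\in N_r\quad\Longrightarrow\quad|y-\xi|\le(K+2)r\quad\text{and}\quad\int_{b(\xi+r\nu,r/4)}k_y\ge c.\tag{11}
$$
Indeed, the domain of integration contains a ball of radius $h(y)/(8K)$ whose centre lies in $b(y,h(y))$. By scaling and compactness, the $k_y$-mass of such a ball is bounded below.

**Lemma 4.** *Let $\gamma>2$. There is a constant $C_0$, independent of $\mu,h,\xi,r,s,R$, such that the following hold.*

1. $\underline\lambda\le X+C_0Z_2+C_0Rs\,\{1+Z_1+r^{-1}e_r+r^{-d-1}\mu(N_r)\}$.
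2. *If $\mu$ consists of finitely many atoms of mass $1/n$ and $\mu(N_r)>0$, then*
$$\frac1{nr^d}\le C_0\{e_r+r(1+Z_1)\}.$$
3. *The averages over $\Gamma$ satisfy*
$$
\int X\,d\sigma\le\frac{C_0}s\Big(\Big|\mu(W)-\int_W\lambda\Big|+\|f-\lambda\|_1\Big),\qquad\int e_r\,d\sigma\le\frac{C_0}r\int_{W_r}|f-\lambda|.
$$

**Proof of Lemma 4.** Let $\phi_r$ be the formal adjoint of $P_r$ applied to $\chi_r$, so that $\int\phi_rk_y=\int\chi_rP_rk_y$. Then $|\phi_r|\le Cr^{-d}$ and $\int\phi_r=0$. By the interior ball property, $\phi_r$ is supported in $W\cap b(\xi,2Lr)$. Since $\lambda$ is Lipschitz,
$$
\Big|\int\phi_rf\Big|\le C(e_r+r).\tag{12}
$$

For $y\in W$, the exterior ball property gives $(y-\xi)\cdot\nu\ge-|y-\xi|^2/(2t_0)$. For $x\in B_r$ we have $|x-\xi|\le9r/8$, and hence $\tau\ge-3r/2-|z|^2/t_0$ when $s_0$ is small. It follows that
$$
\tau<-2r\quad\Longrightarrow\quad|\tau|\le4|z|^2/t_0\quad\text{and}\quad|y-\xi|+r\le3|z|.\tag{13}
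$$
If $y\notin N_r$ and $x\in B_r$, then $|z|\ge h(y)$ or $h(y)\ge Kr$. Claims 1–3 of Lemma 2 and (13) therefore give
$$
\int\phi_rk_y\ge cr\int\chi_rS_y-Cr(|y-\xi|+r)^{-d},\qquad y\in W\setminus N_r.\tag{14}
$$

To prove 1, put $T=\int_{W\setminus N_r}\big(\int\chi_rS_y\big)\mu(dy)$. Integrate (14), use $|\int\phi_rk_y|\le Cr^{-d}$ for $y\in N_r$, and apply (12). This yields
$$
T\le C\{1+Z_1+r^{-1}e_r+r^{-d-1}\mu(N_r)\}.
$$
Next apply Lemma 3 to the points outside $N_r$ and average over $t\in[s,2s]$:
$$
\underline\lambda-Ce_r\le\int\chi_rf\le Cr^{-d}\mu(N_r)+X+CRsT+CZ_2.
$$
Since $Rs\ge r$, claim 1 follows.

To prove 2, note that $\mu(N_\rho)=0$ for all small $\rho$, because there are only finitely many bandwidths. Let $j\ge1$ be the least integer for which $\rho=L^{-j}r$ satisfies $\mu(N_\rho)=0$. Then some atom $y^*$ lies in $N_{L\rho}\setminus N_\rho$.

Let $x\in B_\rho$. As $L\ge5$, the ball $b(x+L\rho\nu,L\rho/2)$ contains $b(\xi+L\rho\nu,L\rho/4)$. So (11) at scale $L\rho$ gives $A_\rho k_{y^*}(x)\ge c_1\rho^{-d}$. It also gives $|y^*-x|\le C\rho$, so that $\tau\ge-2\rho$ by (13) when $s_0$ is small. Apply claim 1 of Lemma 2 if $h(y^*)<K\rho$, and claim 4 otherwise. In both cases $\int\phi_\rho k_{y^*}\ge c\rho^{-d}$.

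Every other atom satisfies (14) at scale $\rho$. Summing over the atoms and using (12),
$$
\frac cn\le C\Big\{\rho^de_\rho+\rho^{d+1}+\int\frac{\rho^{d+1}}{(|y-\xi|+\rho)^d}\,\mu(dy)\Big\}.
$$
Each term in braces is non-decreasing in $\rho$. Replacing $\rho$ by $r$ proves claim 2.

To prove 3, observe that all points $x-t\nu$ that enter $X$ lie in the exterior ball. By the bi-Lipschitz property, for each $x'$ the pairs $(\xi,t)$ with $|\xi+(r-t)\nu(\xi)-x'|\le r/8$ have $\sigma\otimes dt$-measure at most $Cr^d$. Since $\chi_r\le Cr^{-d}$, Fubini's theorem gives
$$
\int X\,d\sigma\le\frac Cs\int_{W^c}f=\frac Cs\Big(\mu(W)-\int_Wf\Big).
$$
This implies the first bound. The second follows from Fubini's theorem and $\sigma(b(x,2Lr))\le Cr^{d-1}$. $\square$

**Proof of Proposition 2.** Let $\mu$ put mass $1/n$ at each point of $Y_n$. Since $a<1/d$,
$$
\frac1{nr^d}=\frac rs=(ns^d)^{-1/(d+1)}\to0.
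$$
By Lemma 3 we can fix $R$ so that $C_0\mathbb EZ_2\le\underline\lambda/8$ for all $\xi$. As $G\le r^{-d}$, formula (2) gives $\operatorname{Var}Z_2\le C/(nr^d)\to0$. Furthermore $\mathbb EZ_1\le C\log(1/r)$.

Call $\xi$ *regular* if $C_0Z_2\le\underline\lambda/4$ and $1+Z_1\le s^{-1/2}$. By the inequalities of Chebyshev and Markov, the probability that $\xi$ is regular tends to one uniformly on $\Gamma$.

Put $c_2=\underline\lambda/(32C_0)$. Let $E_n$ be the event that the regular points have $\sigma$-measure at least $3/4$ and that $|\mu(W)-\int_W\lambda|\le c_2s$. The expected measure of the irregular points tends to zero, and $\operatorname{Var}\mu(W)=O(1/n)=o(s^2)$. Hence $\mathbb P(E_n)\to1$. The event $E_n$ does not involve the bandwidths.

Suppose $E_n$ occurs and take any $h$. If $\|\tilde\lambda-\lambda\|_1\ge c_2s$, then (4) holds. Otherwise, claim 3 of Lemma 4 gives $\int X\,d\sigma\le\underline\lambda/16$. The regular points with $X\le\underline\lambda/4$ then have measure at least $1/2$. At such a point there are two possibilities.

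- If $\mu(N_r)=0$, claim 1 gives $\underline\lambda/2\le C_0R(s^{1/2}+se_r/r)$.
- If $\mu(N_r)>0$, claim 2 gives $1\le C_0(s^{1/2}+se_r/r)$.

For large $n$, both imply $e_r\ge cr/s$. Claim 3 now yields $\int_{W_r}|\tilde\lambda-\lambda|\ge cr^2/s$, and (4) holds again. $\square$

**Proof of Theorem 2.** Apply Proposition 2 with $a=a_p$. By (9), $r^{1+1/p}=s^2$. The volume of $W_r$ is at most $Cr$, so Hölder's inequality gives, for every $F\ge0$,
$$
\frac1s\int_WF+\frac s{r^2}\int_{W_r}F\le C\big(s^{-1}+sr^{-1-1/p}\big)\|F\|_p=\frac{2C}s\,\|F\|_p.
$$
Taking $F=|\tilde\lambda-\lambda|$ proves part 1. For part 2, the left-hand side of (4) has expectation at least $c\,\mathbb P(E_n)$. Take $F=\mathbb E|\tilde\lambda-\lambda|\le(\operatorname{mse}\tilde\lambda)^{1/2}$. $\square$

**Proof of Theorem 3.** We may assume that $\operatorname{risk}_2(\tilde\lambda)\le(\log n/n)^{2/3}$. Take $\mu(dy)=\lambda(y)\,dy$, so that $f=\mathbb E\tilde\lambda$, and put $s=C_2(\log n/n)^{1/3}$. Then $\|f-\lambda\|_2\le s/C_2$.

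By claim 3 of Lemma 4, we can fix $C_2$ so that $\int X\,d\sigma\le\underline\lambda/4$. By Lemma 3, we can fix $R$ so that $C_0Z_2\le\underline\lambda/4$. Let $\mathcal D$ be the set of integer powers of two in $[s^{5/4},s/2]$. It has at least $c\log n$ elements. Uniformly in $r\in\mathcal D$,
$$
s(1+Z_1)\le Cs\log(1/s)\to0,\qquad\frac sr\int e_r\,d\sigma\le Cs^2r^{-3/2}\le Cs^{1/8}\to0,
$$
where the second bound uses claim 3 and the Cauchy–Schwarz inequality. Integrating claim 1 over $\Gamma$ therefore gives, for large $n$,
$$
r^{-3}\int\mu(N_r(\xi))\,\sigma(d\xi)\ge c/s,\qquad r\in\mathcal D.\tag{15}
$$

Define
$$
J(y)=\sum_{r\in\mathcal D}r^{-3}\,\sigma\{\xi:y\in N_r(\xi)\}.
$$
By (11), the term with index $r$ is at most $Cr^{-2}$. If $J(y)>0$, let $r_y$ be the smallest index with a non-zero term. Then $J(y)\le Cr_y^{-2}$. By (11) again, $k_y$ has mass at least $c$ in a disc of radius $r_y/4$ inside $W$, so $\int_Wk_y^2\ge cr_y^{-2}$ by the Cauchy–Schwarz inequality. Thus $\int_Wk_y^2\ge cJ(y)$ for every $y$, and summing (15) gives
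$$
\int_W\int_Wk_y(x)^2\,dx\,\lambda(y)\,dy\ge\frac{c\log n}s.
$$
Finally, since $g\ge0$, formula (2) shows that the integrated variance is at least
$$
\frac1n\Big(\frac{c\log n}s-\|f\|_2^2\Big).
$$
As $\|f\|_2$ is bounded, this is at least a constant multiple of $(\log n/n)^{2/3}$. $\square$
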